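# Counting the Local Minimizers of the Linear Quadratic Regulator on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract**—Trajectory optimization methods on Lie groups, such as the projection operator approach, compute local minimizers. A model problem for these methods is the linear quadratic regulator on SO(3), whose vector space counterpart has exactly one. We ask how many it has as the horizon $T$ grows. The target is the identity, and the terminal weight is assumed to exceed the solution of the algebraic Riccati equation. If all weights are scalar, there are at most two nondegenerate local minimizers. If the input weight is scalar, there are $O(1+T)$, and this order is attained on average over the initial attitude when the smallest eigenvalue of the state weight is simple. On an open set of weights that accumulates at the scalar ones, there are exponentially many local minimizers for almost every initial attitude.

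**Index Terms**—Lie groups, local minimizers, optimal control, projection operator approach, Riccati equations.

## I. INTRODUCTION

The linear quadratic regulator (LQR) on a vector space is a strictly convex problem, solved by one Newton step from any initial trajectory. For nonlinear problems, Newton's method is local, and its output depends on where it is started.

Saccon, Hauser, and Aguiar [1] extended the projection operator Newton method of [2] to Lie groups, and demonstrated it on a version of the LQR posed on SO(3). The method seeks a local minimizer satisfying the second-order sufficient condition (SSC). Every such minimizer is a fixed point of the iteration and passes its termination test, whichever feedback defines the projection operator. It is therefore natural to ask how many there are.

Topology suggests two: the short way to the target and the long way. We show that two is indeed an upper bound for scalar weights, but that an arbitrarily small change of the weights can produce exponentially many local minimizers in the horizon. This requires an anisotropic input weight, since with a scalar one the number of SSC minimizers grows at most linearly. These results assume that the terminal weight exceeds the Riccati solution, as it does in [1]. Terminal costs that dominate the cost-to-go are also the standard choice in receding horizon control [3].

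Earlier studies of this regulator concern the global optimum. Closed-form solutions for special costs appear in [4], [5], and the discontinuity of the optimal feedback is treated in [6]. Undesirable stationary points in nonlinear receding horizon control are exhibited in [7]. We know of no earlier count of the local minimizers of the SO(3) problem.

The closest mathematical work lies in Hamiltonian dynamics. Turaev and Shil'nikov [8] showed that homoclinic orbits of a saddle can be concatenated when their leading directions are suitably aligned. Variational constructions of this kind are due to Bolotin and Rabinowitz [9]; see also [10] for rigid bodies and [11] for the zero energy level. Section IV adapts this known principle to local minimizers with a fixed initial point and a terminal cost. The new ingredients for the lower bounds are this adaptation and the proof that two suitable orbits occur within the finite-dimensional family of LQR weights. The linear upper bound combines the classical integration of the Neumann problem [12], [13] with Sturm theory and o-minimality.

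Section II states the problem and the main theorem. Sections III and IV construct local minimizers from certain loops through the identity, and Section V finds weights that have such loops. Section VI treats the weights used in [1], and Section VII concludes. The two upper bounds for special weights are proved in the appendices.

## II. THE REGULATOR PROBLEM ON SO(3)

### A. Review of the Problem

We take the problem of [1, Sec. VII] for $\dot g=g\hat u$, $g(0)=g_0$, with zero desired input and with the desired and terminal attitudes equal to the identity. Represent $g$ by a unit quaternion $q=(s,x)\in S^3$, write $\mathbf 1=(1,0)$, and put $\omega=u/2$. Then

$$\dot s=-x\cdot\omega,\qquad \dot x=s\omega+x\times\omega,\qquad q(0)=q_0 .$$

With $|x|_A^2=x^TAx$, the cost is twice

$$J=\int_0^T L\,dt+|x(T)|_P^2,\qquad L=|\omega|_R^2+|x|_A^2 .$$

The weights $A,R,P$ are symmetric positive definite. In [1], $A$ and $P$ are called $\bar Q$ and $\bar P_f$. The Frobenius weight used there, $Q=\frac12(\operatorname{tr}A)I-A$, is positive definite whenever $A$ is close to a scalar matrix. Let $X>0$ solve the algebraic Riccati equation

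$$XR^{-1}X=A .$$

Rotating $x$ and $\omega$ together, or multiplying all weights by a positive constant, gives an equivalent problem.

### B. Notation and Definitions

The trivialized gradient of a function $V$ on $S^3$ is defined by $\dot V=\nabla V\cdot\omega$. We identify the equator $\{s=0\}$ with $S^2\subset\mathbb R^3$. The letters $c,C$ denote positive constants independent of $T$.

A *local minimizer* minimizes $J$ among uniformly close $H^1$ curves with the same initial point. An *extremal* is a solution of the Euler–Lagrange equation and the terminal transversality condition. An *SSC minimizer*, or nondegenerate local minimizer, is an extremal with positive definite second variation. Let $N_T(g_0)$ be the number of SSC minimizers, and let $\bar N_T$ be its Haar average over $g_0$.

An extremal is determined by its terminal point. This defines a smooth shooting map $\sigma_T:S^3\to S^3$, $q(T)\mapsto q(0)$, and the null space of the second variation is isomorphic to $\ker d\sigma_T$. Three standard facts follow.

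**F1.** SSC minimizers persist under small changes of the data. An upper bound on $N_T$ that is continuous in the data need only be proved for a dense set of data.

**F2.** Fix $T$. By Sard's theorem, almost every $q_0$ is a regular value of $\sigma_T$. It then has finitely many extremals, and all its local minimizers are SSC minimizers.

**F3.** The energy $E=|\omega|_R^2-|x|_A^2$ is conserved, so all extremals lie in one compact subset of phase space. Gronwall's inequality gives $\|d\sigma_T\|\le Ce^{CT}$, and the area formula gives $\bar N_T\le Ce^{CT}$.

### C. The Main Result

**Theorem 2.1:** Assume $P>X$. The following hold for all $T>0$.

a) If $A,R,P$ are scalar, then $N_T(g_0)\le2$ for every $g_0$.

b) If $R$ is scalar, then $N_T(g_0)\le C(1+T)$ for every $g_0$. If, in addition, the smallest eigenvalue of $A$ is simple, then every $g_0$ outside a closed null set has at least $cT$ local minimizers, and $\bar N_T\ge cT$.

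c) There is an open set $\mathcal U$ of pairs $(A,R)$, independent of $P$, whose closure contains every pair $(\kappa^2R^{-1},R)$ with $\kappa>0$, and for which the following holds. If $(A,R)\in\mathcal U$, then every $g_0$ outside a closed null set has at least $2^{\lfloor cT\rfloor}$ local minimizers, and

$$\tfrac12\,2^{\lfloor cT\rfloor}\le\bar N_T\le Ce^{CT}.$$

The null sets depend only on $(A,R)$. In the pointwise lower bounds, $c$ is uniform on compact subsets of their complements.

The pairs $(\kappa^2R^{-1},R)$ include all scalar pairs. The minimizers constructed for c) have cost growing at least linearly in $T$, whereas the optimal cost stays bounded.

## III. RAYS AND WELLS

### A. Regular Weights

**Definition 3.1:** The pair $(A,R)$ is *regular* if the smallest eigenvalue of $R^{-1}X$ is simple and there is a smooth function $V$ near the hemisphere $\{s\ge0\}$ such that

$$|\nabla V|_{R^{-1}}^2=4|x|_A^2,\qquad V=|x|_X^2+O(|x|^3)\ \text{ at }\mathbf 1,\tag{1}$$

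and $f:=\frac12R^{-1}\nabla V$ satisfies $x\cdot f>0$ for $q\ne\mathbf 1$.

Fix $0<\eta<1/2$ such that these properties hold on $\Sigma=\{s\ge-\eta\}$. By (1),

$$L=|\omega\mp f|_R^2\pm\dot V.\tag{2}$$

We call the nonconstant orbits of $\omega=f(q)$ *rays*. Along a ray, $s$ strictly decreases and $V$ strictly increases. Each ray therefore emanates from $\mathbf 1$ and crosses the equator once, transversally. The crossing point is its *label* $\ell$. The pair $(\ell,V)$ gives smooth coordinates on $\Sigma\setminus\{\mathbf 1\}$.

By the Morse lemma, there are coordinates $y$ near $\mathbf 1$ in which $V=|y|^2$. Let $D(y)$ be the inverse of the metric $|\omega|_R^2$ in these coordinates. Then (1) gives

$$L=|\dot y|^2_{D(y)^{-1}}+|y|^2_{D(y)},$$

and rays solve $\dot y=D(y)y$. After an orthogonal change of coordinates, $D(0)=\operatorname{diag}(d_1,d_2,d_3)$, where $d_1<d_2\le d_3$ are the eigenvalues of $R^{-1}X$. The direction $n=y/|y|$ of a ray obeys

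$$\dot n=D(0)n-|n|_{D(0)}^2\,n+O(|y|).$$

Thus $(|y|,n)=(0,\pm e_1)$ are hyperbolic sources in polar coordinates. Let $\Omega^\pm\subset S^2$ be the sets of labels of the rays that emanate from them. These sets are open, the convergence $n\to\pm e_1$ is uniform on their compact subsets, and membership persists under small smooth perturbations of the flow. All other rays lie on the two-dimensional strong unstable manifold of $\mathbf 1$.

Call $q$ *good* if $0<s<1$ and $\ell(q)\in\Omega^+\cup\Omega^-$. The attitudes with a good lift form an open set of full measure.

**Definition 3.2:** For $\nu\in S^2$, let $M(\nu)=V(\nu)+V(-\nu)$. A *well* is a strict local minimum point $\nu$ of $M$ with $\nu\in\Omega^+$ and $-\nu\in\Omega^-$.

In SO(3), the rays through $\nu$ and $-\nu$ join to form a loop of cost $M(\nu)$. At a well, this loop leaves the identity and returns to it from opposite sides of the slowest mode.

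### B. A Signed Version of $V$

The next result shows that nothing is gained by cutting the corner between two such loops. Given compact sets $K^\pm\subset\Omega^\pm$ and $h>0$, define the subsets of $\Sigma$

$$Z^\pm=\ell^{-1}(K^\pm),\qquad B=\{V\le h\},\qquad \mathcal K=B\cup Z^+\cup Z^- .$$

The set $\mathcal K$ is compact.

**Proposition 3.1:** For all small $h$, there is a function $\chi:\mathcal K\to[-1,1]$, equal to $\pm1$ on $Z^\pm$, such that $\Phi=\chi V$ extends to a $C^1$ function near $\mathcal K$ and

$$\mathcal E:=L-\dot\Phi\ge c\,|\omega-\chi f|^2\tag{3}$$

along every $H^1$ curve in $\mathcal K$. Inequality (3) also holds with $-\chi$ in place of $\chi$.

*Proof:* In $B$, write $n=\cos\alpha\,e_1+\sin\alpha\,v$ with $0\le\alpha\le\pi$ and $v\perp e_1$ a unit vector. Let $n^\perp=-\sin\alpha\,e_1+\cos\alpha\,v$. Let $\theta$ be $\frac32(\alpha-\frac\pi6)$ truncated to $[0,\pi]$, and put $\chi=\cos\theta$. The value of $\chi$ at $\mathbf 1$ is immaterial.

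For small $h$, we have $\alpha<\pi/6$ on $Z^+\cap B$ and $\alpha>5\pi/6$ on $Z^-\cap B$. So $\chi$ extends by $\pm1$ to $Z^\pm$. In $B$, the $y$-gradient of $\Phi$ is $2|y|p$, where

$$p=\cos\theta\,n-\tfrac34\sin\theta\,n^\perp .$$

This gradient is continuous, and

$$\mathcal E=\big|\dot y-|y|D(y)p\big|^2_{D(y)^{-1}}+|y|^2\big(|n|^2_{D(y)}-|p|^2_{D(y)}\big).\tag{4}$$

We claim that the last parenthesis is at least $c\sin\theta$. It vanishes when $\sin\theta=0$. By symmetry, assume $\pi/6<\alpha\le\pi/2$, so that $\theta\le\alpha$. The $v$-component of $p$ is $\mu=\cos\theta\sin\alpha-\frac34\sin\theta\cos\alpha$, and

$$\sin\alpha+\mu\ge\tfrac14\sin\alpha\ge\tfrac18,$$

$$\sin\alpha-\mu=(1-\cos\theta)\sin\alpha+\tfrac34\sin\theta\cos\alpha\ge\tfrac14\sin\theta .$$

For the last inequality, use the second term if $\alpha\le\pi/3$ and the first otherwise. Since $|p|\le1$,

$$|n|^2_{D(0)}-|p|^2_{D(0)}\ge(d_2-d_1)(\sin^2\alpha-\mu^2)\ge\tfrac1{32}(d_2-d_1)\sin\theta .$$

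Replacing $D(0)$ by $D(y)$ changes the left side by $O(|y|\,|n-p|)=O(|y|\sin\theta)$. This proves the claim for small $h$.

The input $\chi f$ corresponds to $\dot y=\chi D(y)y$, and $|p-\chi n|\le\sin\theta$. Hence (4) implies (3) in $B$. On $Z^\pm$, (3) follows from (2). The statement for $-\chi$ follows by replacing $\omega$ with $-\omega$. ∎

## IV. LOCAL MINIMIZERS FROM WORDS

**Proposition 4.1:** Let $(A,R)$ be regular, let $P>X$, let $\nu^1,\dots,\nu^m$ be distinct wells, and let $\Gamma$ be a compact set of good points. There is $c_0>0$ such that, for all $q_0\in\Gamma$ and $T>0$, each word $w\in\{1,\dots,m\}^k$ with $1\le k\le c_0T$ gives a local minimizer of cost at least $\sum_iM(\nu^{w_i})$. Different words give different minimizers.

*Proof:* Choose disjoint closed discs $G_j\subset S^2$ centered at $\nu^j$, such that $\pm G_j\subset\Omega^\pm$ and $\nu^j$ is the only minimum point of $M$ on $G_j$. Choose compact sets $K^\pm\subset\Omega^\pm$ whose interiors contain all $\pm G_j$ and $\ell(\Gamma)\cap\Omega^\pm$. Take $h$ so small that Proposition 3.1 applies, $B\subset\{s>1/2\}$, $B\cap\Gamma=\emptyset$, and

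$$|x|_P^2-V\ge c|x|^2\quad\text{on }B.\tag{5}$$

This is possible because $P>X$. We assume $\ell(q_0)\in K^-$. Otherwise, exchange the two signs and replace $\nu^j$ and $\chi$ by their negatives.

*1) A constrained problem.* A *marked curve* is an $H^1$ curve starting at $q_0$, together with times $0=t_0\le t_1\le\dots\le t_{k+1}=T$, such that

- $(-1)^iq(t)\in\mathcal K$ on $[t_i,t_{i+1}]$, for $0\le i\le k$;
- $\nu_i:=(-1)^{i-1}q(t_i)\in G_{w_i}$, for $1\le i\le k$;
- $(-1)^kq(T)\in B$.

We call $(-1)^iq|_{[t_i,t_{i+1}]}$ the $i$th *segment*. It starts at $-\nu_i$, or at $q_0$ if $i=0$. It ends at $\nu_{i+1}$, or in $B$ if $i=k$.

Let $0<\varepsilon\le1/3$. There is $\tau=\tau(\varepsilon)$ such that every $q\in\mathcal K$ with $s\ge0$ can be joined to $\mathbf 1$ within $\mathcal K$, in either direction, in time $\tau$ and at cost at most $V(q)+\varepsilon$. Indeed, follow its ray until very close to $\mathbf 1$, using (2), and finish along a great circle in unit time. Call these curves *comparison arcs*, and set $c_0=\varepsilon/\tau$.

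Since $(2k+1)\tau\le T$, we can concatenate comparison arcs through the points $\nu^{w_i}$ and then wait at the identity. This gives a marked curve of cost at most $Ck$. The constraints are closed under uniform convergence, so the direct method provides a marked curve $q$ of least cost $J\le Ck$. From here on, constants are independent of $\varepsilon,T,w,q_0$.

*2) Estimates on each segment.* A segment from $a\in Z^-$ to $b\in Z^+$ costs

$$V(a)+V(b)+\int\mathcal E\,dt .$$

By (5), the last segment together with the terminal cost contributes at least

$$V(a)+\int\mathcal E\,dt+c|x(T)|^2 .$$

Summing gives the asserted lower bound on $J$.

Fix $1\le i\le k$. Replace segments $i-1$ and $i$ by at most four comparison arcs that pass through $\nu^{w_i}$ and keep the outer endpoints. If $i=k$, end at $\mathbf 1$ instead. Let $J'$ be the cost of the resulting curve, whose duration is at most $T+4\tau$.

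If this duration is less than $T$, insert a wait at the identity, which is free. If it is greater, speed up the whole curve uniformly, which multiplies the cost by at most $1+4\tau/T$. Minimality gives $J\le(1+4\tau/T)J'$, and so

$$J-J'\le4\tau J/T\le C\varepsilon .$$

Comparing with the expressions for the segment costs, we obtain

$$M(\nu_i)-M(\nu^{w_i})\le C\varepsilon,\qquad\int_{t_{i-1}}^{t_{i+1}}\mathcal E\,dt\le C\varepsilon,\qquad |x(T)|^2\le C\varepsilon ,$$

the last from the case $i=k$. In particular, each segment has bounded cost, and $\nu_i=\nu^{w_i}+o(1)$. Here $o(1)$ tends to zero with $\varepsilon$, uniformly in $T,w,q_0,i$.

*3) The constraints are inactive.* Let $B'=\{V\le h/3\}$. On $\mathcal K\setminus B'$, the label has bounded derivative and is constant along $f$, and $L\ge c$. Hence (3) gives

$$|\dot\ell|\le C|\omega-\chi f|\le C\sqrt{L\mathcal E}.$$

By the Cauchy–Schwarz inequality, the label changes by $o(1)$ on any interval in which a segment avoids $B'$. Since $K^+$ and $K^-$ are disjoint and the last segment ends in $B'$, every segment visits $B'$.

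Between its first and last visits, a segment costs at most $2h/3+o(1)$, because $L=\dot\Phi+\mathcal E$ and $|\Phi|\le V$. A round trip from $B'$ to $\partial B$ costs at least $4h/3$, because $L\ge|\dot V|$. This part of the segment therefore lies in the interior of $B$.

Before the first visit, the label is within $o(1)$ of $\ell(a)$. There $\Phi=-V$, and $\dot\Phi\ge-\mathcal E$ gives $V\le V(a)+o(1)$. So this part lies within $o(1)$ of the arc of ray joining $B'$ to $a$. Similarly, the part after the last visit lies within $o(1)$ of the arc of ray joining $B'$ to $b$. For small $\varepsilon$, every segment thus lies in the interior of $\mathcal K$.

*4) Local minimality.* Independently of $\varepsilon$, fix open neighborhoods $O_j\subset\mathcal K\cap(-\mathcal K)$ of $\nu^j$ with $O_j\cap S^2\subset G_j$. Fix $0<\eta'<1/2$ such that the parts of the rays through $\pm\nu^j$ with $0\le s\le\eta'$ lie in $\pm O_j$.

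Let $t_i^-$ be the last time at which segment $i-1$ has $s=\eta'$, and let $t_i^+$ be the first time at which segment $i$ does. By step 3, for small $\varepsilon$ the curve $(-1)^{i-1}q$ stays in $O_{w_i}$ on $[t_i^-,t_i^+]$, while its scalar part goes from $\eta'$ to $-\eta'$.

Every sufficiently close curve therefore crosses the equator in $(-1)^{i-1}G_{w_i}$ during this interval. Taking these crossings as its times $t_i$ makes it a marked curve. Hence $q$ is a local minimizer.

Finally, $\mathcal K$ does not meet $-B$. So $q$ visits $B,-B,B,\dots$ in turn and makes exactly $k$ passages between them. During the $i$th passage, $(-1)^{i-1}q$ meets the equator only in $G_{w_i}$. Thus $q$ determines $w$. ∎

## V. WEIGHTS THAT HAVE WELLS

### A. A Scalar Input Weight

For $R=I$, the extremals solve the Neumann problem, whose homoclinic orbits were studied by Devaney [14]. The function $V$ below is a matrix form of its classical separated Hamilton–Jacobi solution.

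**Proposition 5.1:** If $R=I$ and the smallest eigenvalue of $A$ is simple, then $(A,R)$ is regular and has a well.

*Proof:* Let $A=\operatorname{diag}(a_1,a_2,a_3)$ with $a_1<a_2\le a_3$, so that $X=A^{1/2}$. For $s>0$, put $b=A^{1/2}x$, $S=A-bb^T$, and

$$V=2\operatorname{tr}\big(A^{1/2}-S^{1/2}\big).$$

Then $V_x=2A^{1/2}S^{-1/2}b$ and $\nabla V=sV_x+V_x\times x$. Consequently,

$$|\nabla V|^2=V_x^T(I-xx^T)V_x=4|b|^2,\qquad x\cdot\nabla V=2s\,b^TS^{-1/2}b .$$

Together with $V_x=2Xx+O(|x|^3)$, this verifies Definition 3.1 for $s>0$.

The eigenvalues of $S$ satisfy $\mu_1\le a_1\le\mu_2\le a_2\le\mu_3\le a_3$, and their product is $s^2\det A$. Near the equator, $\mu_1$ is simple and $\sqrt{\mu_1}=s\sqrt{\det A/(\mu_2\mu_3)}$. This expression extends $V$ smoothly across the equator, where $x\cdot\nabla V=-\partial_sV>0$. So the pair is regular.

On the equator, $M=4(\operatorname{tr}A^{1/2}-\sqrt{\mu_2}-\sqrt{\mu_3})$. This is least exactly when $\mu_2=a_2$ and $\mu_3=a_3$. Taking the trace of $S$ shows that this means $\nu=\pm e_1$. The rays through $\pm e_1$ lie on opposite halves of the first axis, which is the slow eigendirection. One of these two points is therefore a well. ∎

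### B. Two Wells

**Proposition 5.2:** Every pair $(\kappa^2R^{-1},R)$ lies in the closure of an open set of regular pairs with at least two wells.

*Proof:* By scaling, rotation, and density, it suffices to treat $(A,R)=(D,D^{-1})$, where $D=\operatorname{diag}(d_1,d_2,d_3)$ and $d_1<d_2<d_3$. This pair is regular, with the elementary solution (cf. [4])

$$X=I,\qquad V=2(1-s),\qquad f=Dx,\qquad M\equiv4 .$$

Its rays extend to the solutions of

$$\dot s=-|x|_D^2,\qquad\dot x=sDx+x\times Dx,\tag{6}$$

which run from $\mathbf 1$ to $-\mathbf 1$. These solutions and their variations converge exponentially at both ends. System (6) has the symmetries

$$q(t)\mapsto-q(-t),\qquad (s,x_1,x_2,x_3)(t)\mapsto(-s,x_1,x_2,-x_3)(-t).\tag{7}$$

The graph of $dV$ over $\{s\ge-1/2\}$ is a compact piece of the unstable manifold of a hyperbolic equilibrium of the Hamiltonian system. By the unstable manifold theorem, it persists for nearby weights as a Lagrangian graph in the zero energy level, and depends smoothly on the weights. This gives a solution of (1). The new $f$ vanishes at $\mathbf 1$ and is $C^1$-close to $Dx$, so $x\cdot f>0$ away from $\mathbf 1$. All nearby pairs are therefore regular.

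Keep $R=D^{-1}$ and take

$$|x|_A^2=|x|_D^2+\delta\,(x_3^2-\gamma x_1x_2).$$

Differentiating (1) at $\delta=0$ gives $\nabla(\partial_\delta V)\cdot Dx=x_3^2-\gamma x_1x_2$. Integrating along rays and using the first symmetry in (7), we find, in $C^2(S^2)$,

$$M=4+\delta(M_0-\gamma M_1)+O(\delta^2),\tag{8}$$

$$M_0(\nu)=\int_{\mathbb R}x_3^2\,dt,\qquad M_1(\nu)=\int_{\mathbb R}x_1x_2\,dt .$$

The integrals are taken along the solution of (6) with $q(0)=(0,\nu)$. By (7), both functions are even in $\nu$ and even in $\nu_3$.

The solutions through $e_1$ and $e_2$ have the form $x=\rho(t)e_j$ with $\rho>0$. So $M_0$ vanishes at these two points. Along the second solution, a variation $z$ of $x$ satisfies

$$\dot z_1=d_1sz_1+(d_3-d_2)\rho z_3,\qquad\dot z_3=d_3sz_3+(d_2-d_1)\rho z_1 .\tag{9}$$

The Hessian of $M_0$ at $e_2$ is $2\int z_3^2\,dt$. It is positive definite, since $z_3\equiv0$ forces $z_1\equiv0$. The same argument applies at $e_1$, where the second equation in (9) holds with $z_2$ in place of $z_1$.

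For small $\gamma\ne0$, the function $M_0-\gamma M_1$ thus has unique critical points $\nu^1,\nu^2$ near $e_1,e_2$, and both are nondegenerate minima. By uniqueness and symmetry, their third components vanish.

Next, $\nu^2\ne e_2$. To see this, solve (9) with $(z_1,z_3)(0)=(1,0)$. The off-diagonal coefficients are positive, so $z_1>0$ for $t\ge0$. By (7), $z_1$ is even. Hence the derivative of $M_1$ at $e_2$ in the direction $e_1$ is $\int\rho z_1\,dt>0$, and $e_2$ is not critical.

Both $\nu^j$ therefore have nonzero first component and satisfy $|\nu^j|_D^2<d_2$. Changing the sign of $\nu^2$ if necessary, take both first components positive.

Along (6), the direction $n=x/|x|$ satisfies

$$\frac{d}{dt}|n|_D^2=2s\,\big|Dn-|n|_D^2\,n\big|^2 .$$

Going backward from $\pm\nu^j$, the quantity $|n|_D^2$ is nonincreasing, and $n$ approaches the set of eigenvectors of $D$. Since $|n|_D^2$ stays at or below $|\nu^j|_D^2<d_2$, the component $n_1$ never vanishes, and $n\to\pm e_1$. Thus $\pm\nu^j\in\Omega^\pm$.

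Fix $\gamma$ and let $\delta>0$ be small. By (8), $M$ has nondegenerate minima close to $\nu^1$ and $\nu^2$. They are wells, because membership in $\Omega^\pm$ persists. Nondegeneracy and membership also persist under all small changes of $(A,R)$. ∎

### C. Proof of Theorem 2.1

Let $\mathcal U$ be the interior of the set of regular pairs with at least two wells. Proposition 5.2 gives the assertion about its closure. A global minimizer always exists, which covers the case $c_0T<1$ below.

For c), apply Proposition 4.1 to all words of length $\lfloor c_0T\rfloor$ in two letters. For b), apply it to the well of Proposition 5.1 and the words of lengths $1,\dots,\lfloor c_0T\rfloor$. The averaged lower bounds follow from F2, on choosing $\Gamma$ to represent a set of attitudes of Haar measure at least $1/2$. The upper bounds in a), b), and c) are Appendix A, Appendix B, and F3, respectively. ∎

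## VI. WORKED EXAMPLE

Many minimizers already occur at the horizon used in [1]. We keep its weights and horizon,

$$A=\operatorname{diag}(2,5,3),\qquad R=\operatorname{diag}(1,6,3),\qquad P=20I,\qquad T=20,$$

but place both the initial and terminal attitudes at the identity. The optimal input is then zero.

**Proposition 6.1:** This problem has at least 17 SSC minimizers.

*Proof:* First take $R=I$. Consider $q=(\cos\phi,\sin\phi,0,0)$, where $\phi(0)=0$ and $\dot\phi=(2\sin^2\phi+E)^{1/2}$ with $0<E\le1$. If $\phi(T)=k\pi-\beta$ with $\beta>0$ small, the terminal condition $\dot\phi=-20\sin\phi\cos\phi$ reads

$$E=\sin^2\beta\,(400\cos^2\beta-2).$$

This has a continuous solution $\beta(E)$ with $\sin^2\beta<1/100$.

The time needed to reach $k\pi-\beta(E)$ tends to infinity as $E\to0$. At $E=1$, the Cauchy–Schwarz inequality bounds it by

$$k\int_0^\pi(1+2\sin^2\phi)^{-1/2}d\phi\le 3^{-1/4}k\pi<2.4\,k .$$

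So each $k=1,\dots,8$ gives an extremal with $T=20$.

The second variation splits into three scalar forms on functions with $z(0)=0$. Put $v=\dot\phi>0$, so that $\ddot v=2v\cos2\phi$ and $\dot v(T)/v(T)=-1/10$. The form along the circle is

$$\int_0^T(\dot z^2+2z^2\cos2\phi)\,dt+20z(T)^2\cos2\beta=\int_0^Tv^2\Big(\frac{d}{dt}\frac zv\Big)^2dt+\big(20\cos2\beta-\tfrac1{10}\big)z(T)^2,$$

which is positive definite. Each transverse form exceeds it by

$$(a_i-2-E)\int_0^T z^2dt+20z(T)^2\sin^2\beta\ge0,\qquad a_i\in\{5,3\}.$$

Restoring $R$ adds $\int(5\omega_2^2+2\omega_3^2)\,dt$ to the cost. This term is nonnegative and vanishes on our curves, so they remain SSC minimizers. Their mirror images under $\phi\mapsto-\phi$ and the constant curve bring the total to 17. ∎

## VII. CONCLUSION

When the terminal weight exceeds the Riccati solution, the mean number of SSC minimizers of the SO(3) regulator can be bounded, linear, or exponential in the horizon. All three behaviors occur in every neighborhood of a scalar pair of state and input weights. Since the fundamental group of SO(3) has only two elements, this multiplicity is determined by the weights and cannot be read from the topology.

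The set $\mathcal U$ is obtained by perturbation, and we have not estimated its size or the exponential rate. We have not decided whether the weights of [1] give exponential growth, nor what lower bounds hold when $P>X$ fails.

## APPENDIX A
## PROOF OF THEOREM 2.1 a)

Let $R=I$, $A=aI$, and $P=pI$, with $p^2>a$. By F1, assume that $q_0$ has $s\ne0$ and $x\ne0$. Extremals ending at $s=0$ or $x=0$ are constant, so they do not occur.

Lift an SSC minimizer so that $s(T)>0$. It then starts at $q_0$ or $-q_0$, and it suffices to show that each starting point admits at most one such minimizer.

By symmetry, $q=(\cos\phi,n\sin\phi)$ with $n$ constant. Reverse time, so that $\phi(0)=\beta\in(0,\pi/2)$. Then

$$\dot\phi(0)=p\sin\beta\cos\beta,\qquad\dot\phi^2=a\sin^2\phi+E,\qquad E=z\big(p^2(1-z)-a\big),$$

where $z=\sin^2\beta$.

A nonzero Jacobi field obtained by varying the terminal point cannot vanish on $(0,T]$. Otherwise, extending it by zero would give a null direction of the second variation. Varying $n$ shows that $0<\phi<\pi$ throughout, so the starting point determines $n$ and $\phi_0:=\phi(T)$. Varying $\beta$ shows that $j=\partial\phi/\partial\beta>0$.

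Put $\gamma=a-p^2+2p^2z$, so that $dE/d\beta=-\gamma\sin2\beta$. At a first zero of $\dot\phi$, we would have $E<0$, and hence $\gamma>0$. Differentiating the energy identity there would give $dE/d\beta=-2\ddot\phi\,j\ge0$, a contradiction. Thus $\phi$ increases.

If $\phi_0<\pi/2$, the curve stays in $0<\phi<\pi/2$. There the cost is convex in $\zeta=\sin^2\phi$, because $4\dot\phi^2=\dot\zeta^2/\zeta+\dot\zeta^2/(1-\zeta)$. It has at most one strict local minimizer.

If $\phi_0>\pi/2$, then

$$T=\mathcal T(\beta):=\int_\beta^{\phi_0}(a\sin^2\phi+E)^{-1/2}d\phi .$$

The domain $\{a\sin^2\phi_0+E>0\}$ of $\mathcal T$ is an interval, since $E$ is concave in $z$. At an SSC minimizer, $\mathcal T'=-j(T)/\dot\phi(T)<0$. The inequality $\mathcal T'<0$ is equivalent to

$$\Lambda:=z(1-z)\gamma\int_\beta^{\phi_0}(a\sin^2\phi+E)^{-3/2}d\phi<1/p .$$

Split the integral at $\pi/2$, and substitute $\cos\phi=v\cos\beta$ in the first part. With $H=a+E=(1-z)(a+p^2z)$,

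$$\Lambda=\frac\gamma z\int_0^1\Big(\frac{1-v^2}z+v^2\Big)^{-1/2}\Big(\frac{a(1-v^2)}z+p^2\Big)^{-3/2}dv+\frac{\gamma z}{(a+p^2z)\sqrt H}\int_{\pi/2}^{\phi_0}\Big(1-\frac{a\cos^2\phi}H\Big)^{-3/2}d\phi .$$

Both $\gamma$ and $\gamma/z$ increase with $z$, the latter because $p^2>a$. Also $dH/dz=-\gamma$. Hence $\Lambda\le0$ where $\gamma\le0$, and $\Lambda$ increases where $\gamma>0$. The set $\{\mathcal T'<0\}$ is therefore an interval, and it contains at most one solution of $\mathcal T(\beta)=T$. ∎

## APPENDIX B
## THE UPPER BOUND IN THEOREM 2.1 b)

Let $R=I$. By F1, assume $A=\operatorname{diag}(a_1,a_2,a_3)$ with $0=a_0<a_1<a_2<a_3$, and write $x_0=s$. Extremals solve the Neumann system

$$\ddot x_i=(a_i-\lambda)x_i\quad(0\le i\le3),\qquad\lambda=|\dot q|^2+|x|_A^2\le\|P\|^2+2\|A\| .$$

The bound follows from conservation of energy and the terminal condition. Define

$$U(z,q)=\prod_{i=0}^3(z-a_i)\sum_{i=0}^3\frac{x_i^2}{z-a_i}=\prod_{j=1}^3(z-\mu_j),\qquad F(z)=\tfrac14(\dot U^2-2U\ddot U)+(z-\lambda)U^2 .$$

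The roots $\mu_j\in[a_{j-1},a_j]$ determine the squares $x_i^2$.

We use the following classical facts [12], [13, Ch. IIIa]. The polynomial $F$ is monic of degree seven and constant along each solution. For generic $(q,\dot q)$, its roots $b_0<\dots<b_6$ are real and simple. In that case:

- The solution lies on an invariant Lagrangian torus on which $F$ is constant.
- The point $p_j=(\mu_j,\frac12\dot U|_{z=\mu_j})$ moves monotonically around the oval of $y^2=F(z)$ over $[b_{2j-2},b_{2j-1}]$.
- The Abel map $\sum_j\int^{p_j}(1,z,z^2)\,dz/y$ is a bijection from the product of the ovals onto $\mathbb R^3$ modulo their three periods. Its value moves with constant velocity $(0,0,-2)$.

As $q(T)$ and $P$ vary, the terminal data $(q(T),\dot q(T))$ cover an open subset of $TS^3$. So the discriminant of $F$ is a nonzero analytic function of $(q(T),P)$. By F1 and F2, we may assume that all extremals from $q_0$ have simple roots, and that all points obtained from $q_0$ by changing signs of coordinates are regular values of $\sigma_T$.

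*1) Only $p_1$ can make many turns.* Since $b_3\le a_2$, some $b\in\{b_0,\dots,b_3\}$ differs from every $a_i$. On the torus, $U(b,\cdot)$ does not change sign. At a zero, its differential therefore annihilates the projection of the tangent space of the torus to $TS^3$. This differential is nonzero, because $(x_i/(b-a_i))_i$ is a nonzero vector orthogonal to $q$. Each zero of $U(b,q(t))$ is thus a focal time of the Lagrangian family of Jacobi fields tangent to the torus.

By Morse's separation theorem [15], the numbers of focal times of two Lagrangian families on an interval differ by at most the dimension, here three. Along an SSC minimizer, the family vanishing at time zero has no focal time in $(0,T)$. Hence $U(b,q(t))$ has at most three zeros there.

The identity $F(b_l)=0$ gives $U(b_l,q(t))=\pm\psi_l(t)^2$, where $\ddot\psi_l=(b_l-\lambda)\psi_l$. By Sturm comparison, $\psi_3$ and $\psi_5$ have at most four zeros in $(0,T)$. Since $b_0\ge0$ and $\lambda$ is bounded, $\psi_0$ has at most $C(1+T)$ zeros. The numbers $k_j$ of complete turns of the $p_j$ therefore satisfy

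$$k_1\le C(1+T),\qquad k_2,k_3\le5.\tag{10}$$

*2) Each triple of turns occurs boundedly often.* Fix $(k_1,k_2,k_3)$ and the signs in $p_j^0=(\mu_j(q_0),\pm\sqrt{F(\mu_j(q_0))})$. Consider the terminal points $q(T)$ for which $F$ has simple real roots, each $p_j^0$ lies on the $j$th oval, and

$$\sum_{j=1}^3\Big(\int_{p_j^0}^{p_j(T)}+k_j\oint_j\Big)(1,z,z^2)\frac{dz}y=(0,0,-2T).\tag{11}$$

Here the ovals are oriented by the motion, and the first integral covers less than one turn. This set contains the terminal points of all extremals from $q_0$ with the given turns and signs.

Conversely, by injectivity of the Abel map, any point of this set yields an extremal with $p_j(0)=p_j^0$. That extremal starts at $q_0$, up to signs of coordinates. These starting points are regular values, so the set is finite.

The integrals in (11) are absolutely convergent parameter integrals of semialgebraic functions. Such integrals are definable in $\mathbb R_{\mathrm{an},\exp}$ [16], and this structure is o-minimal [17]. Regarding $A,P,T,q_0,k_1,k_2,k_3$ as real parameters, our sets belong to one definable family. In an o-minimal structure, the finite members of a definable family have uniformly bounded cardinality.

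Summing over the eight choices of signs and the triples allowed by (10) gives $N_T(g_0)\le C(1+T)$, with $C$ depending continuously on $\|A\|$ and $\|P\|$. ∎
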